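\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{Theorem}{Theorem}
\newcommand{\ind}{\mathbf{1}}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of the recurrence bounds for multiuser Aloha}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Ganesan's sufficient conditions for positive recurrence (single packet transmissions) and transience (batch transmissions) of a finite user Aloha network with independent, time homogeneous arrivals and attempts. The proof uses a packet count and the strong law of large numbers, and needs only finite means.

\vspace{0.1in} \noindent \textbf{Key words:} Multiuser Aloha, positive recurrence, transience.

\vspace{0.1in} \noindent \textbf{AMS 2000 Subject Classification:} Primary: 60J10; Secondary: 60K25, 90B15.
\end{abstract}

\section{Introduction}\label{intro}
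Suppose that \(M\) users, each with its own queue, share one channel on which simultaneous transmissions collide. The stability of such networks has been studied since Tsybakov and Mikhailov~\cite{tm}, mostly through dominant systems and drift criteria (see~\cite{rao,szpan,km}). Ganesan~\cite{gan} gave one explicit condition for positive recurrence and another for transience. In this paper, we obtain the first by counting packets and the second from the fact that a random walk with positive drift is bounded below.

\subsection*{Channel Model}
We use the model of~\cite{gan}. In time slot \(n \geq 1\), user \(U_i\), \(1 \leq i \leq M\), receives \(A_i(n)\) packets and is prepared to send up to \(W_i(n)\) packets. These random variables are mutually independent and nonnegative integer valued, and their laws do not depend on \(n\). We assume that
\begin{equation}\label{one}
\mathbb{P}(A_i(n) = 1) > 0, \qquad \mathbb{P}(W_i(n) = 1) > 0,
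\end{equation}
and that the means \(\lambda_i := \mathbb{E}A_i(n)\) and \(C_i := \mathbb{E}W_i(n)\) are finite. Put
\[
p_i := \mathbb{P}(W_i(n) \geq 1), \qquad v_i := C_i \prod_{j \neq i}(1-p_j).
\]

Write \(Q_i(n)\) for the number of packets held by \(U_i\) after slot \(n\). Call \(U_i\) \emph{active} in slot \(n+1\) if \(Q_i(n) \geq 1\) and \(W_i(n+1) \geq 1\). Then
\begin{equation}\label{update}
Q_i(n+1) = Q_i(n) + A_i(n+1) - D_i(n+1),
\end{equation}
where \(D_i(n+1)\) equals \(\min(Q_i(n),W_i(n+1))\) if \(U_i\) is the only active user, and zero otherwise. The vector \(\underline{Q}(n) = (Q_1(n),\ldots,Q_M(n))\) is a Markov chain on \(\mathbb{Z}_+^M\). Let \(T \in \{1,2,\ldots,\infty\}\) be its first return time to the origin when started there.

\begin{Theorem}\label{main}
\emph{(a)} If \(W_i(n) \in \{0,1\}\) and \(v_i > 0\) for all \(i\), and
\begin{equation}\label{low}
\rho := \sum_{i=1}^{M} \frac{\lambda_i}{v_i} < 1,
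\end{equation}
then \(\mathbb{E}T \leq 1/(1-\rho)\), and the states accessible from the origin form a positive recurrent class. This class is all of \(\mathbb{Z}_+^M\), except possibly when \(M = 1\) and \(p_1 = 1\).

\emph{(b)} If \(\lambda_i > v_i\) for all \(1 \leq i \leq M\), then every state is transient.
\end{Theorem}

This contains Theorem~1 of~\cite{gan}, where the chain is taken to be irreducible and part~(b) carries additional fourth moment hypotheses. We do not assume irreducibility, because~(\ref{one}) does not quite imply it. For example, a single user with \(W_1(n) \equiv 1\) and Bernoulli arrivals cannot get from state \(0\) to state \(2\).

The proof in~\cite{gan} runs Foster's argument~\cite{foster} for a weighted sum of the queues stopped at \(T\), and obtains transience from fourth moment estimates on geometrically growing time blocks. The other standard route~\cite{rao,szpan} builds a dominant network in which empty users send dummy packets, and applies a single queue stability theorem such as that of Loynes~\cite{loynes}. The proof below needs no drift criterion, stopped process, time blocks or auxiliary network.

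Its ingredients are classical, and our contribution is only the shortcut. Inequality~(\ref{count}) is a finite time form of the utilization law for queues. Combining time averages for the separate coordinates by a union bound is also a step in Kompalli and Mazumdar's extension~\cite{km} of a criterion of Rosberg~\cite{rosberg}. The observation that the network behaves like a saturated one until some queue empties is used by Rao and Ephremides~\cite{rao} and in~\cite{gan}. For single packet Aloha, the weaker condition that \(\lambda_i < v_i\) for all \(i\) is known to give stability~\cite{tm}; we neither use nor reprove this.

Section~\ref{pf} proves part~(a), which bounds the recurrence region from below, and then part~(b), which bounds it from above.

\section{Proof of Theorem~\ref{main}}\label{pf}
Recall that the states accessible from a recurrent state form a recurrent class, which is positive recurrent if that state is~\cite[Chapter~1]{norris}. Define
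\[
S_i(n) := W_i(n)\,\ind\left(W_j(n) = 0 \text{ for all } j \neq i\right).
\]
This variable has mean \(v_i\) and is independent of \(\underline{Q}(n-1)\).

\subsection*{Lower bound}
Start at the origin. User \(U_i\) sends a packet in slot \(k+1\) whenever \(Q_i(k) \geq 1\) and \(S_i(k+1) = 1\). It cannot send more packets in \(n\) slots than it receives, so taking expectations,
\begin{equation}\label{count}
v_i \sum_{k=0}^{n-1} \mathbb{P}(Q_i(k) \geq 1) \leq n\lambda_i.
\end{equation}
A union bound over the users now gives
\begin{equation}\label{empty}
\frac{1}{n}\sum_{k=0}^{n-1} \mathbb{P}\left(\underline{Q}(k) = \underline{0}\right) \geq 1 - \sum_{i=1}^{M}\frac{\lambda_i}{v_i} = 1-\rho.
\end{equation}
The gaps between visits to the origin are independent copies of \(T\). By the strong law and bounded convergence, the left side of~(\ref{empty}) therefore tends to \(1/\mathbb{E}T\), where \(1/\infty = 0\). Hence \(\mathbb{E}T \leq 1/(1-\rho)\), which proves positive recurrence.

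To identify the class, exclude the case \(M = p_1 = 1\). The inequalities \(0 < \lambda_i < v_i \leq 1\) then give \(p_j < 1\) and \(\mathbb{P}(A_j(n) = 0) > 0\) for every \(j\). So with positive probability a slot has no attempt and just one arrival, at any prescribed user. Thus every state is accessible from the origin.

\subsection*{Upper bound}
If all queues other than that of \(U_i\) are nonempty after slot \(n\), then \(U_i\) can send in the next slot only when \(W_j(n+1) = 0\) for all \(j \neq i\). In that case
\begin{equation}\label{sat}
D_i(n+1) \leq S_i(n+1).
\end{equation}
Since \(\lambda_i > v_i\), the strong law shows that almost surely each random walk
\[
X_i(n) := \sum_{k=1}^{n}\left(A_i(k) - S_i(k)\right), \qquad n \geq 0,
\]
tends to \(+\infty\), and so is bounded below. Choose an integer \(K \geq 1\) such that the event \(G := \{X_i(n) > -K \text{ for all } i \text{ and } n\}\) has positive probability.

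Start from a state in which every queue has at least \(K\) packets. On \(G\), induction on \(n\) gives
\[
Q_i(n) \geq K + X_i(n) \geq 1 \quad \text{for all } i.
\]
Indeed, if this holds at time \(n\), then no queue is empty, and~(\ref{update}) and~(\ref{sat}) give it at time \(n+1\). The queues therefore tend to infinity with positive probability, and the starting state is transient.

It remains to check that every state leads to such a state, and hence is also transient. (For an irreducible chain this is automatic.) If \(M = 1\), then~(\ref{sat}) always holds and \(Q_1(n) \geq X_1(n) \to \infty\). If \(M \geq 2\), then by~(\ref{one}) there is a positive probability that \(A_i(n) = W_i(n) = 1\) for all \(i\) and all \(n \leq K\). The first of these slots leaves every queue nonempty and the rest are collisions, so \(Q_i(K) \geq K\) for all \(i\). \qed

\end{document}
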